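# A lower bound for the analysis formulation of ℓ^p-minimization, p < 1, using redundant systems of bounded intrinsic sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of ℓ^p-analysis minimization at sparsity $s$ is usually guaranteed with about $s\log N$ measurements, where $N$ is the size of the frame. Since redundancy inflates $s$, it has been suggested that a smaller, intrinsic sparsity is the relevant parameter. We measure it by the dimensions of subspaces of compressible signals. For $p=1$ and Parseval frames it can replace $s$, up to logarithms. We show that this fails for every $0<p<1$. There are Parseval frames with $N=s^{O(\log\log s)}$ elements and bounded intrinsic sparsity for which any method satisfying the stability estimate for all signals needs order $s\log N$ linear measurements. The constants depend on $p$ and on the constant in the estimate. The construction also shows that for $0<p<1$ the $k$-dimensional cube is, almost isometrically, a linear image of a section of the ℓ^p-ball in dimension $k^{O(\log\log k)}$.

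## 1 Introduction

Consider a signal $x\in\mathbb R^n$ that is known only through data $y$ with $\|y-Ax\|_2\le\varepsilon$, where $A\in\mathbb R^{m\times n}$. If its coefficients $\Psi x=(\langle x,\psi_\lambda\rangle)_{\lambda\le N}$ in some frame decay quickly, one may reconstruct it by a solution $x^*$ of

$$\min_{x'}\|\Psi x'\|_p^p\quad\text{subject to}\quad\|y-Ax'\|_2\le\varepsilon, \tag{1.1}$$

with $0<p\le1$. The guarantee one aims for is the *stability estimate of order $s$*,

$$\|x-x^*\|_2^p\le C_1\varepsilon^p+C_2\frac{\|\Psi x-(\Psi x)_s\|_p^p}{s^{1-p/2}}\qquad\text{for all }x\in\mathbb R^n, \tag{1.2}$$

where $(\Psi x)_s$ retains the $s$ largest coefficients.

Ma [12] derives (1.2) from a restricted isometry property, with a number of measurements proportional to $s$ up to logarithms. The same paper observes that for redundant wavelets and shearlets $s$ can exceed $n$. Its experiments with subsampled transforms point to a much smaller *intrinsic sparsity*, and it asks how the effect of redundancy can be quantified.

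There is a natural candidate. Suppose that each degree of freedom of a signal occupies at least $R$ coefficients, so that subspaces of $s$-compressible signals have dimension at most $s/R$. For the largest such $R$, counting dimensions forces $m\ge s/R$ for some $s$. One may therefore hope that (1.2) holds as soon as

$$m\gtrsim\frac sR\,\operatorname{polylog}N. \tag{1.3}$$

In this paper we decide for which $p$ this is true for all Parseval frames.

### 1.1 Overview of related work

**Analysis approach for ℓ^1 and ℓ^p.** For Parseval frames and $p=1$, estimate (1.2) is due to Candès, Eldar, Needell and Randall [2]. The case $p<1$ is treated in [11, 12]. For Gaussian matrices, $O(s\log(eN/s))$ rows suffice for every Parseval frame.

**Sampling rates below the sparsity.** For exactly sparse coefficients and exact data, injectivity depends on the dimensions of the subspaces that make up the signal model [14]. For $p=1$, the Gaussian sampling rates of [7, 9] use the norms or the Gram matrix of the frame elements and can be much smaller than $s$. These arguments rely on convexity.

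**Lower bounds.** For an orthonormal basis, order $s\log(eN/s)$ measurements are necessary [5], but there the intrinsic sparsity is of order $s$. The work closest to ours is that of Giryes, Plan and Vershynin [8]. They show that exactly sparse signals lying in subspaces of dimension one or two can require order $n$ measurements for robust recovery. In their gradient example, and in their Gaussian example with $N\ge2n$, the hard signals have a fixed proportion of non-zero coefficients. After multiplying $s$ by a constant, the whole space is therefore $s$-sparse. These examples are consistent with (1.3).

**Widths and quasi-normed spaces.** Question (1.3) compares the Gelfand and Bernstein widths of a section of the ℓ^p-ball. See [3] for Gelfand numbers of operators into Hilbert space and [16] for general inequalities between such quantities in Banach spaces. Cubic quotients of quasi-normed spaces were studied by Kalton and Litvak [10].

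### 1.2 Contribution

For every $0<p<1$ we construct Parseval frames with $s/R=O(1)$ for which (1.2) requires order $s\log N$ measurements, whatever the matrix and the reconstruction map. The relation to the literature is as follows.

- The linear dependence on $s$ in [11, 12] cannot be reduced, even when the intrinsic sparsity is bounded.
- In contrast to [8], our dimension bound covers compressible signals and holds at all sparsity levels simultaneously.
- For $p=1$, (1.3) does hold for Parseval frames. For $1/2\le p<1$ we show that the worst-case loss in (1.3) is $N^{\Theta(1-p)}$, up to logarithms.
- For $0<p<1$, the space $\ell^\infty_k$ is almost isometric to a quotient of a subspace of $\ell^p_N$ with $N=k^{O(\log\log k)}$. For $p=1$ this requires $N\ge\exp(c\sqrt k)$.

The construction borrows two ideas. Signed combinations of local assignments with consistent marginals are the super-assignments of Dinur, Kindler, Raz and Safra [4]. That lossless expanders preserve the ℓ^1-norm of sparse vectors is due to Berinde, Gilbert, Indyk, Karloff and Strauss [1]. We prove a Schatten-norm version of the latter fact and iterate it along a network. The final volume argument follows [5].

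### 1.3 Outline

Section 2 introduces the intrinsic redundancy and states the results. The lower bounds and the result on cubes are proved in Section 3. Section 4 draws a consequence for subsampling, and Section 5 lists open questions. The upper bound is proved in the appendix.

**Notation.** We write $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive absolute constants. A frame is identified with the injective matrix $\Psi\in\mathbb R^{N\times n}$ whose rows are its elements. It is *Parseval* if $\Psi^T\Psi=I$, and $\widetilde\Psi$ is a *dual* if $\widetilde\Psi^T\Psi=I$.

For a matrix $Y$, we let $\|Y\|_{p,2}^p$ be the sum of the $p$-th powers of the Euclidean norms of its rows, and $\|Y\|_{S_p}^p=\operatorname{tr}\big((Y^TY)^{p/2}\big)$. For $0<p\le1$ we use two standard facts: $\|\cdot\|_{S_p}^p$ is subadditive [13], and $X\mapsto\operatorname{tr}(X^{p/2})$ is concave on positive semidefinite matrices.

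## 2 Intrinsic sparsity and the number of measurements

### 2.1 Intrinsic redundancy

The *effective sparsity* of $z\in\mathbb R^N\setminus\{0\}$ is $s_p(z)=(\|z\|_p/\|z\|_2)^{2p/(2-p)}$. Hölder's inequality gives

$$1\le s_1(z)\le s_p(z)\le\|z\|_0,\qquad s_p(z)\le\frac{\|z\|_p^2}{\|z\|_2^2}\le N^{2(1-p)/p}s_1(z). \tag{2.1}$$

We call a signal *$s$-compressible* if it belongs to the cone

$$\mathcal C_p(s)=\{x\in\mathbb R^n:\ \|\Psi x\|_p^p\le s^{1-p/2}\|\Psi x\|_2^p\}.$$

For $x\ne0$ this means $s_p(\Psi x)\le s$.

**Definition 2.1.** Let $b_p(\Psi,s)$ be the largest dimension of a subspace contained in $\mathcal C_p(s)$. Let $m_p(\Psi,s)$ be the smallest rank of a matrix $A$ with $\ker A\cap\mathcal C_p(s)=\{0\}$. The *intrinsic redundancy* $R_p(\Psi)$ is the largest $R$ such that

$$b_p(\Psi,s)\le s/R\qquad\text{for all }s>0.$$

We call $s/R_p(\Psi)$ the *intrinsic sparsity* at level $s$.

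Clearly $m_p\ge b_p$. By compactness, every frame has a level $s$ with $b_p(\Psi,s)=s/R_p(\Psi)$. Thus no larger divisor than $R_p(\Psi)$ can work at all levels.

Repeating every frame element $\rho$ times multiplies both $s_p(\Psi x)$ and $R_p(\Psi)$ by $\rho$. The intrinsic sparsity is then unchanged, as are the solutions of (1.1).

We will use the following averaging bound. If $Y$ has $d$ columns, then

$$\|Y\xi\|_p^p\le a\|\xi\|_2^p\ \text{ for all }\xi\quad\Longrightarrow\quad\|Y\|_{p,2}^p\le2a\,d^{p/2}. \tag{2.2}$$

To see this, take $\xi$ standard Gaussian. Then $\mathbb E|\xi_1|^p=2^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi\ge\frac12$ and $\mathbb E\|\xi\|_2^p\le d^{p/2}$.

**Example 2.2.** For a Parseval frame with elements of equal norm, the definition recovers the usual redundancy:

$$\frac N{4n}\le R_p(\Psi)\le\frac Nn.$$

The upper bound holds because $\mathcal C_p(N)=\mathbb R^n$. For the lower bound, let the columns of $B$ be an orthonormal basis of a $d$-dimensional subspace in $\mathcal C_p(s)$. The squared row norms of $\Psi B$ are at most $n/N$ and sum to $d$. Hence (2.2) gives

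$$d(N/n)^{1-p/2}\le\|\Psi B\|_{p,2}^p\le2s^{1-p/2}d^{p/2},$$

and so $d\le4sn/N$.

### 2.2 Gaussian measurements

The following bound is the benchmark for our example. For $p=1$ it confirms (1.3). Its proof combines standard tools and is given in the appendix.

**Theorem 2.3.** *Let $\Psi$ be a Parseval frame with $N$ elements, $0<p\le1$ and $s\in\mathbb N$. Let $A\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, where*

$$m\ge C\,N^{2(1-p)/p}\,\frac s{R_p(\Psi)}\,\log^2(2N).$$

*Then, with probability at least $1-e^{-m/200}$, we have $\ker A\cap\mathcal C_p(s)=\{0\}$, and all solutions of (1.1) satisfy (1.2) with $C_1=4^p$ and $C_2=1$.*

### 2.3 Lower bound for the analysis formulation

Our main result shows that for $p<1$ a power of $N$ is unavoidable in Theorem 2.3.

**Theorem 2.4.** *Let $0<p<1$, $0<\delta\le1$ and $\sigma=2^r$ with $r\in\mathbb N$. There is a Parseval frame $\Psi$ with $N$ elements such that*

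1. $\displaystyle\log N\le\frac{260\log_2(4/\delta)}{p(1-p)}\log\sigma$,
2. $\displaystyle R_p(\Psi)\ge\tfrac18\sigma^{1-\delta}$,
3. $\displaystyle m_p(\Psi,400\sigma)\ge\frac{p(1-p)}{700}\,\sigma\log N$.

For fixed $p$ and $\delta$, the size $N$ is polynomial in $\sigma$. The choice $\delta=1/r$ gives $R_p(\Psi)\ge\sigma/16$ and $N=\sigma^{O_p(\log\log\sigma)}$, which yields the statement in the abstract.

**Corollary 2.5.** *Let $\Psi$ be the frame of Theorem 2.4 with $\delta=1/r$. Let $C_2\ge1$ and $s=\lceil401C_2^2\sigma\rceil$. Then $s/R_p(\Psi)\le6500\,C_2^2$. If a matrix $A$ with $m$ rows and an arbitrary map $\Delta$ satisfy (1.2) for all $x$, with $\varepsilon=0$ and $x^*=\Delta(Ax)$, then*

$$m\ge c\,\frac{p(1-p)}{C_2^2}\,s\log N.$$

*The same holds for deterministic methods that choose their linear measurements adaptively.*

To compare the two theorems, let $\Lambda_p(N)$ be the supremum of $m_p(\Psi,s)R_p(\Psi)/s$ over $s\in\mathbb N$ and all Parseval frames with at most $N$ elements.

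**Corollary 2.6.** *For $0<p<1$ and $N\ge N_0(p)$,*

$$N^{p(1-p)/1600}\le\Lambda_p(N)\le C\,N^{2(1-p)/p}\log^2(2N).$$

For $1/2\le p<1$ both exponents are of order $1-p$.

### 2.4 Cubes as images of sections

The geometric reason for Theorem 2.4 is that a section of the ℓ^p-ball can be mapped onto a large cube. Let $B_p^N$ denote the unit ball of $\|\cdot\|_p$ in $\mathbb R^N$.

**Theorem 2.7.** *Let $0<p<1$, $0<\delta\le1$ and $k\ge4$. There are $N\le k^{C(p,\delta)\log\log k}$, a subspace $X\subset\mathbb R^N$ and a linear map $u:X\to\mathbb R^k$ such that*

$$[-1,1]^k\subset u(X\cap B_p^N)\subset(1+\delta)[-1,1]^k.$$

For $p=1$ these inclusions force $\log N\ge c\sqrt k$. Indeed, $X^*$ would contain a 2-isomorphic copy of $\ell^1_k$. But $X$ has bounded cotype 2 constant, so by Pisier's estimate of the $K$-convexity constant [15] the type 2 constant of $X^*$ is $O(\log N)$.

## 3 Proofs

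### 3.1 Proof of Theorem 2.4

We build a network that repeatedly merges two letters into one, each time in $t$ different ways. Signals are signed measures on the nodes of this network. We show that the inputs are controlled by an average over the outputs, up to an error with a factor $K^{p-1}$. The assumption $p<1$ allows us to make this factor small.

The first lemma supplies the merging maps. It is the usual random construction of a lossless expander.

**Lemma 3.1.** *Let $t>16$, $K\ge1$ and $Q\ge2t^2K^2$ be integers. There are maps $h_1,\dots,h_t:[Q]^2\to[Q]$ with the following property. For every $\Omega\subset[Q]^2$ with $|\Omega|\le K$ there are maps $\varphi_\tau:[Q]\to[Q]^2$ such that each $f\in\Omega$ satisfies $\varphi_\tau(h_\tau(f))=f$ for all but at most four $\tau\in[t]$.*

*Proof.* Choose all values $h_\tau(f)$ independently and uniformly. Fix $\Omega$ of size $j\le K$ and reveal the $tj$ pairs $(\tau,h_\tau(f))$, $f\in\Omega$, one at a time. Each repeats an earlier pair with conditional probability at most $K/Q$. So the probability of at least $4j$ repetitions is at most

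$$\binom{tj}{4j}(K/Q)^{4j}\le(tK/Q)^{4j}.$$

Summing over all sets gives at most $\sum_{j\ge1}Q^{2j}(tK/Q)^{4j}\le\sum_{j\ge1}4^{-j}<1$.

Hence there are maps for which every set of size $j\le K$ produces at least $(t-4)j$ distinct pairs. Given $\Omega$, Hall's theorem assigns to each $f\in\Omega$ a set of $t-4$ of its pairs, and these sets are disjoint. Put $\varphi_\tau(a)=f$ if $(\tau,a)$ is assigned to $f$, and define $\varphi_\tau$ arbitrarily elsewhere. ∎

**The network.** Fix such maps and let $\sigma=2^r$. There are two kinds of nodes.

- For each word $\alpha\in[t]^j$ with $0\le j\le r$, there is a set $\mathcal W_\alpha$ of *wires* $w(\alpha,i)$, $i\in[2^{r-j}]$.
- For $j<r$ there is also a set $\mathcal G_\alpha$ of *gates* $g(\alpha,i)$, $i\in[2^{r-j-1}]$.

The $\sigma$ wires in $\mathcal W_\emptyset$ are the *inputs*. The $t^r$ wires with $|\alpha|=r$ are the *outputs*. The number of gates is $(t^r-2^r)/(t-2)\le t^r$.

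Define linear maps $\Pi_1,\Pi_2,H_\tau:\mathbb R^{[Q]^2}\to\mathbb R^Q$ on unit vectors by

$$\Pi_1e_{(a,a')}=e_a,\qquad\Pi_2e_{(a,a')}=e_{a'},\qquad H_\tau e_f=e_{h_\tau(f)}.$$

Let $V$ be the vector space of all families $v$, consisting of $v_w\in\mathbb R^Q$ for each wire and $v_g\in\mathbb R^{[Q]^2}$ for each gate, such that every gate $g=g(\alpha,i)$ satisfies

$$\Pi_1v_g=v_{w(\alpha,2i-1)},\qquad\Pi_2v_g=v_{w(\alpha,2i)},\qquad H_\tau v_g=v_{w(\alpha\tau,i)}\quad(\tau\in[t]). \tag{3.1}$$

Each $a\in[Q]^\sigma$ determines an element $v^a\in V$. Place $e_{a_i}$ on the $i$-th input, give each gate the unit vector of the pair of letters it reads, and continue by (3.1). Then $v^a$ has a standard unit vector at every node.

**A potential.** Fix a linear map $B:\mathbb R^d\to V$. For a node $\nu$, let $B_\nu$ be the matrix of $\xi\mapsto(B\xi)_\nu$. These matrices also satisfy (3.1).

Let $\gamma(G)$ denote the largest diagonal entry of a matrix $G$. For a set $\mathcal N$ of nodes, call positive semidefinite matrices $(G_\nu)_{\nu\in\mathcal N}$ *admissible* if $\sum_\nu\gamma(G_\nu)\le1$. Define

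$$\Phi(\mathcal N)=\max_{(G_\nu)\text{ admissible}}\operatorname{tr}\Big(\Big(\sum_{\nu\in\mathcal N}B_\nu^TG_\nu B_\nu\Big)^{p/2}\Big).$$

The maximum exists by compactness.

**Lemma 3.2.** *If $|\alpha|<r$, then $\Phi(\mathcal W_\alpha)\le\Phi(\mathcal G_\alpha)$. For every single wire $w$ we have $\Phi(\{w\})\le\|B_w\|_{p,2}^p$.*

*Proof.* Let $(G_w)$ be admissible for $\mathcal W_\alpha$. For the gate $g$ that reads $w$ and $w'$, put

$$G_g=\Pi_1^TG_w\Pi_1+\Pi_2^TG_{w'}\Pi_2.$$

Then $\gamma(G_g)=\gamma(G_w)+\gamma(G_{w'})$. By (3.1), $\sum_gB_g^TG_gB_g=\sum_wB_w^TG_wB_w$. This proves the first claim.

For the second, let $\gamma(G)\le1$. The columns of $G^{1/2}$ have norm at most one. Apply subadditivity of $\|\cdot\|_{S_p}^p$ to the sum of rank-one matrices $G^{1/2}B_w=\sum_a(G^{1/2}e_a)(e_a^TB_w)$. ∎

The next lemma is the central estimate.

**Lemma 3.3.** *Let $\eta=(16/t)^{p/2}$. If $|\alpha|<r$, then*

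$$(1-\eta)\,\Phi(\mathcal G_\alpha)\le\frac1t\sum_{\tau=1}^t\Phi(\mathcal W_{\alpha\tau})+2dK^{p-1}\sum_{g\in\mathcal G_\alpha}\|B_g\|_{p,2}^p.$$

*Proof.* Let $(G_g)$ attain $\Phi(\mathcal G_\alpha)$, and put $\gamma_g=\gamma(G_g)$ and $F_g=G_g^{1/2}$. The columns of $F_g$ have norm at most $\sqrt{\gamma_g}$. We write $(Y_g)_g$ for matrices stacked vertically over $g\in\mathcal G_\alpha$, so that

$$\Phi(\mathcal G_\alpha)=\|(F_gB_g)_g\|_{S_p}^p.$$

Let $\Omega_g$ index the $K$ rows of $B_g$ of largest norm, and let $P_g$ be the corresponding coordinate projection. Let $\varphi_{g,\tau}$ be the maps from Lemma 3.1 for $\Omega_g$. Define

$$F_{g,\tau}e_a=F_ge_{\varphi_{g,\tau}(a)},\qquad D_{g,\tau}=F_g-F_{g,\tau}H_\tau.$$

All columns of $D_{g,\tau}$ have norm at most $2\sqrt{\gamma_g}$. For $f\in\Omega_g$, the column $D_{g,\tau}e_f$ vanishes for all but at most four $\tau$. For each $\tau$ we split

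$$F_gB_g=F_{g,\tau}H_\tau B_g+D_{g,\tau}P_gB_g+D_{g,\tau}(I-P_g)B_g. \tag{3.2}$$

*First term.* By (3.1), the matrices $H_\tau B_g$ are those of the wires in $\mathcal W_{\alpha\tau}$. Since $\gamma(F_{g,\tau}^TF_{g,\tau})\le\gamma_g$, we have

$$\|(F_{g,\tau}H_\tau B_g)_g\|_{S_p}^p\le\Phi(\mathcal W_{\alpha\tau}).$$

*Second term.* Put $\bar G_g=\frac1t\sum_\tau P_gD_{g,\tau}^TD_{g,\tau}P_g$. Each diagonal entry of the sum has at most four non-zero summands, each at most $4\gamma_g$. Thus $\gamma(\bar G_g)\le16\gamma_g/t$, and the family $(\frac t{16}\bar G_g)$ is admissible. By concavity,

$$\frac1t\sum_\tau\|(D_{g,\tau}P_gB_g)_g\|_{S_p}^p\le\operatorname{tr}\Big(\Big(\sum_gB_g^T\bar G_gB_g\Big)^{p/2}\Big)\le\eta\,\Phi(\mathcal G_\alpha).$$

*Third term.* Each row of $B_g$ outside $\Omega_g$ has norm at most $K^{-1/p}\|B_g\|_{p,2}$. The norms of these rows therefore sum to at most $K^{1-1/p}\|B_g\|_{p,2}$. In the Frobenius norm this gives

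$$\|D_{g,\tau}(I-P_g)B_g\|_F\le2\sqrt{\gamma_g}\,K^{1-1/p}\|B_g\|_{p,2}.$$

Since $\sum_g\gamma_g\le1$, the stacked matrix has Frobenius norm at most $2K^{1-1/p}\max_g\|B_g\|_{p,2}$. It has at most $d$ non-zero singular values, so

$$\|(D_{g,\tau}(I-P_g)B_g)_g\|_{S_p}^p\le2dK^{p-1}\sum_g\|B_g\|_{p,2}^p.$$

Now stack (3.2), use subadditivity and average over $\tau$. ∎

**Proposition 3.4.** *Every linear map $B:\mathbb R^d\to V$ satisfies*

$$(1-\eta)^r\,\Phi(\mathcal W_\emptyset)\le t^{-r}\sum_{w\text{ output}}\|B_w\|_{p,2}^p+2dK^{p-1}\sum_{g\text{ gate}}\|B_g\|_{p,2}^p.$$

*Proof.* By Lemma 3.2 we may replace $\Phi(\mathcal G_\alpha)$ by $\Phi(\mathcal W_\alpha)$ on the left of Lemma 3.3. Multiply the inequality for $|\alpha|=j$ by $(1-\eta)^{r-1-j}t^{-j}\le1$ and sum over all $\alpha$ with $|\alpha|<r$. The intermediate levels cancel. For $|\alpha|=r$ the set $\mathcal W_\alpha$ is a single output, to which the second part of Lemma 3.2 applies. ∎

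*Proof of Theorem 2.4.* We take

$$t=\lceil16(4/\delta)^{2/p}\rceil,\qquad q=t^r,\qquad K=q^{\lceil3/(1-p)\rceil},\qquad Q=K^3.$$

Then $Q\ge2t^2K^2$, and

$$\eta\le\delta/4,\qquad q\ge128\sigma,\qquad q^4\le K\le q^{4/(1-p)},\qquad K^{p-1}\le q^{-3}.$$

For $v\in V$, let $Uv\in\mathbb R^{\sigma q}$ list the first $q$ entries of each input. Let $Jv\in\mathbb R^M$ list all entries of all gates and outputs, so that $q\le M\le2qQ^2$. The gates determine the wires by (3.1). Hence $J$ is injective and $\dim V\le M$.

Put $L=2\sigma M$ and $\theta=(\sigma/(Lq))^{1/p}$, and define

$$Tv=(Uv,\underbrace{\theta Jv,\dots,\theta Jv}_{L\text{ copies}})\in\mathbb R^N,\qquad N=\sigma q+LM.$$

Then

$$\|Tv\|_p^p=\|Uv\|_p^p+\frac\sigma q\|Jv\|_p^p. \tag{3.3}$$

Let the columns of $\Psi$ be an orthonormal basis of $T(V)$. This is a Parseval frame whose coefficient vectors are exactly the vectors $Tv$. We identify $x$ with $v$ when $\Psi x=Tv$.

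*Part 1.* We have $N\le3\sigma M^2\le12\sigma q^2K^{12}\le K^{13}$. Thus

$$\log N\le\frac{52}{1-p}\log q. \tag{3.4}$$

The claim follows from $\log q=\log_2t\cdot\log\sigma$ and $\log_2t\le\frac5p\log_2(4/\delta)$.

*Part 2.* Let $E\subset\mathcal C_p(s)$ be a subspace of dimension $d\ge1$. We must show $s\ge\frac18\sigma^{1-\delta}d$. If $s\ge L/2=\sigma M$, this follows from $d\le M$. So assume $s<L/2$.

For $v\in E$, the repeated part of $Tv$ has squared Euclidean norm

$$L\theta^2\|Jv\|_2^2\le L\theta^2\|Jv\|_p^2\le L^{1-2/p}\|Tv\|_p^2\le(s/L)^{2/p-1}\|Tv\|_2^2\le\tfrac12\|Tv\|_2^2.$$

Therefore $\|Tv\|_2^2\le2\|Uv\|_2^2$ on $E$. In particular $U$ is injective on $E$, and $d\le\sigma q$.

Choose $B:\mathbb R^d\to E$ with $(UB)^TUB=\sigma I_d$. At each input let $G_w$ be $\sigma^{-1}$ times the projection onto the first $q$ coordinates. This family is admissible and gives $\Phi(\mathcal W_\emptyset)\ge d$. Moreover $2dK^{p-1}\le2\sigma q^{-2}\le q^{-1}$. Proposition 3.4 now yields

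$$(1-\eta)^rd\le q^{-1}\|JB\|_{p,2}^p. \tag{3.5}$$

On the other hand, (3.3) gives, for all $\xi\in\mathbb R^d$,

$$\frac\sigma q\|JB\xi\|_p^p\le s^{1-p/2}\|TB\xi\|_2^p\le s^{1-p/2}(2\sigma)^{p/2}\|\xi\|_2^p.$$

By (2.2), the right side of (3.5) is at most $2^{3/2}(s/\sigma)^{1-p/2}d^{p/2}$. Hence

$$\Big(\frac s{\sigma d}\Big)^{1-p/2}\ge2^{-3/2}(1-\eta)^r.$$

The right side is below one, and $1-p/2\ge1/2$. Using $1-\eta\ge4^{-\eta}$ for $0\le\eta\le1/2$, we conclude that

$$\frac s{\sigma d}\ge\tfrac18(1-\eta)^{2r}\ge\tfrac18\sigma^{-4\eta}\ge\tfrac18\sigma^{-\delta}.$$

*Part 3.* Let $Z\subset V$ be a subspace of codimension $m$ with $Z\cap\mathcal C_p(400\sigma)=\{0\}$. On $V/Z$ consider

$$\rho(v)=\min_{z\in Z}\|T(v-z)\|_p^p.$$

This function is subadditive, homogeneous of degree $p$, and positive away from zero.

Let $\mathcal A\subset[q]^\sigma$ be a maximal set with pairwise Hamming distances at least $\sigma/2$. A Hamming ball of radius $\sigma/2$ has at most $2^\sigma q^{\sigma/2}$ elements, so

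$$|\mathcal A|\ge(q/4)^{\sigma/2}\ge q^{\sigma/4}.$$

There are at most $2q$ gates and outputs in total. By (3.3), $\|Tv^a\|_p^p\le3\sigma$ for all $a\in\mathcal A$.

We claim that $\rho(v^a-v^{a'})>\sigma/4$ for distinct $a,a'\in\mathcal A$. Otherwise there is $z=v^a-v^{a'}-e\in Z$ with $\|Te\|_p^p\le\sigma/4$. The vector $U(v^a-v^{a'})$ has at least $\sigma$ entries of modulus one. The vector $Ue$ has at most $\sigma/2$ entries of modulus above $1/2$. Consequently

$$\|Tz\|_2^2\ge\sigma/8,\qquad\|Tz\|_p^p\le7\sigma.$$

Thus $z\ne0$ and $s_p(Tz)\le(7\cdot8^{p/2})^{2/(2-p)}\sigma\le392\sigma$, which contradicts the choice of $Z$.

The $\rho$-balls of radius $\sigma/8$ around the classes of the $v^a$ are therefore disjoint. They lie in the ball of radius $25\sigma/8$ around zero. Comparing volumes in $V/Z$ gives $|\mathcal A|\le25^{m/p}$. Together with (3.4), we obtain

$$m\ge\frac{p\,\sigma\log q}{4\log25}\ge\frac{p(1-p)}{700}\,\sigma\log N.\qquad∎$$

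### 3.2 Proofs of Corollaries 2.5 and 2.6

*Proof of Corollary 2.5.* The first claim follows from $s\le402C_2^2\sigma$ and $R_p(\Psi)\ge\sigma/16$.

Estimate (1.2) at $x=0$ gives $\Delta(0)=0$. For $z\in\ker A\setminus\{0\}$ it then gives

$$\|\Psi z\|_2^p=\|z\|_2^p\le C_2s^{p/2-1}\|\Psi z\|_p^p.$$

Hence $s_p(\Psi z)\ge s/C_2^2>400\sigma$. So $m\ge m_p(\Psi,400\sigma)$, and Part 3 of Theorem 2.4 applies.

For an adaptive method, let $A$ consist of the measurements taken when $x=0$. Every $z\in\ker A$ produces the same answers as $0$, so the same argument applies. ∎

*Proof of Corollary 2.6.* If $s<R_p(\Psi)$, then $\mathcal C_p(s)=\{0\}$ and $m_p(\Psi,s)=0$. Otherwise Theorem 2.3 gives the upper bound, since rounding $m$ up only changes the constant.

For the lower bound, apply Theorem 2.4 with $\delta=1/2$ and with $\sigma$ the largest power of two not exceeding $N^{p(1-p)/780}$. The frame has at most $N$ elements. Taking $s=400\sigma$ gives $\Lambda_p(N)\ge c\,p(1-p)\sqrt\sigma$, which exceeds $N^{p(1-p)/1600}$ for large $N$. ∎

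### 3.3 Proof of Theorem 2.7

Since coordinates can be discarded, we may assume $k=\sigma=2^r$. Let $0<\beta<1/2$. Take $t=\lceil16(r/\beta)^{2/p}\rceil$, so that $(1-\eta)^r\ge1-\beta$. Let $K$ be the least positive integer with $2K^{p-1}\le\beta t^{-r}$, and let $Q=2t^2K^2$. Then $Q^{-p}\le\beta$.

Equip $V$ with the quasi-norm

$$\|v\|^p=t^{-r}\Big(\sum_{w\text{ output}}\|v_w\|_p^p+\beta\sum_{g\text{ gate}}\|v_g\|_p^p\Big).$$

Then $V$ is isometric to a subspace of $\ell^p_N$ with $N\le2t^rQ^2\le k^{C(p,\beta)\log\log k}$.

Let $\chi\in\mathbb R^Q$ list the midpoints of $Q$ equal subintervals of $[-1,1]$, and define

$$u(v)=(\langle\chi,v_w\rangle)_{w\text{ input}}.$$

Apply Proposition 3.4 with $d=1$, taking $G_w=\chi\chi^T$ at one input and zero at the others. This gives

$$(1-\beta)\|u(v)\|_\infty^p\le\|v\|^p.$$

Conversely, $\|v^a\|^p\le1+\beta$ for all $a\in[Q]^k$, and every point of the cube is within $1/Q$ of some $u(v^a)$ in the maximum norm. By iteration, every point of the cube equals $u(v)$ for some $v=\sum_{j\ge0}Q^{-j}v^{a^{(j)}}$. This element satisfies

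$$\|v\|^p\le\frac{1+\beta}{1-Q^{-p}}\le\frac{1+\beta}{1-\beta}.$$

Choose $\beta$ with $(1+\beta)/(1-\beta)^2\le(1+\delta)^p$ and rescale $u$. ∎

## 4 Redundancy versus subsampling

The experiments in [12] suggest lowering the sparsity by subsampling the transform. For a basis repeated $R$ times, this divides the sparsity by $R$. For the frames of Theorem 2.4, the worst-case gain is only a factor depending on $p$, although the intrinsic redundancy can be of order $\sigma$.

**Corollary 4.1.** *Let $\Psi$ be the frame of Theorem 2.4. Let $\Psi'$ be any frame for the same space with $N'\le N$ elements, for example a spanning rescaled subfamily or a dual of $\Psi$. Then there is $x\ne0$ with*

$$s_p(\Psi x)\le400\sigma\qquad\text{and}\qquad s_p(\Psi'x)\ge s_1(\Psi'x)\ge c\,p(1-p)\,\sigma.$$

*Proof.* Let $s'$ be the maximum of $s_1(\Psi'x)$ over all $x\neq0$ with $s_p(\Psi x)\le400\sigma$. By the theorem of Kashin, Garnaev and Gluskin [6, Chapter 10], there is a subspace of $\mathbb R^{N'}$ of codimension at most $Cs'\log(eN'/s')$ whose non-zero elements $z$ all satisfy $s_1(z)>s'$. Its preimage under $\Psi'$ meets $\mathcal C_p(400\sigma)$ only in zero. Hence $m_p(\Psi,400\sigma)\le Cs'\log(eN)$. Part 3 of Theorem 2.4 and (2.1) finish the proof. ∎

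## 5 Discussion and future work

For Parseval frames and $p=1$, the sparsity in the sampling rate can be divided by the intrinsic redundancy at a logarithmic cost. For $p<1$, a general improvement of the rate in [12] must use more information about the frame than the dimensions of its compressible subspaces.

Our lower bound concerns guarantees that hold for all signals. The hard signals are compressible rather than exactly $s$-sparse, and the frames are built for the purpose. We leave the following questions open.

- Can one have $R_p(\Psi)\ge c\sigma$ in Theorem 2.4, or bounded distortion in Theorem 2.7, with $N$ polynomial?
- What is the exact growth exponent of $\Lambda_p(N)$?
- Is there a polynomial separation for exactly $s$-sparse signals, if the dimension bound is only required at levels comparable to $s$?
- Does (1.3) hold for $p<1$ for the wavelet and shearlet frames used in practice?

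## Appendix: Proof of Theorem 2.3

Write $R_1=R_1(\Psi)$. By (2.1) we have $R_1\ge N^{-2(1-p)/p}R_p(\Psi)$.

*A dual frame with short elements.* Let $W$ be a diagonal matrix with positive diagonal entries $\omega_\lambda$ summing to one. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $X=(\Psi^TW^{-1}\Psi)^{-1}$. On the span of the first $j$ eigenvectors, the Cauchy–Schwarz inequality gives

$$\|\Psi x\|_1^2\le\langle X^{-1}x,x\rangle\le\|x\|_2^2/\mu_j.$$

Thus $j\le1/(\mu_jR_1)$, and so $\operatorname{tr}X\le\log(en)/R_1$. The matrix $\widetilde\Psi=W^{-1}\Psi X$ is a dual with $\sum_\lambda\omega_\lambda\|\widetilde\psi_\lambda\|_2^2=\operatorname{tr}X$. Hence

$$\inf_{\widetilde\Psi\text{ dual}}\sum_\lambda\omega_\lambda\|\widetilde\psi_\lambda\|_2^2\le\frac{\log(en)}{R_1}.$$

This bound extends to all probability vectors $\omega$, because for any $\beta>0$ each is dominated by $1+\beta$ times a positive one. The sum is convex in $\widetilde\Psi$ and linear in $\omega$, which ranges over a compact simplex. The minimax theorem therefore gives a dual with

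$$\max_\lambda\|\widetilde\psi_\lambda\|_2^2\le\log(en)/R_1.$$

*A lower bound for $A$ on the cone.* Let $\Sigma$ be the set of unit vectors in $\mathcal C_p(16s)$. If it is empty, this step is not needed. For $z\in\Sigma$, (2.1) gives $\|\Psi z\|_1\le4\sqrt s$. For a standard Gaussian vector $\xi$ we have $\langle\xi,z\rangle=\langle\widetilde\Psi\xi,\Psi z\rangle$, and so

$$\ell(\Sigma):=\mathbb E\sup_{z\in\Sigma}\langle\xi,z\rangle\le4\sqrt s\,\mathbb E\|\widetilde\Psi\xi\|_\infty\le4\sqrt{2s\log(2N)\log(en)/R_1}.$$

If $C$ is large enough, then $\ell(\Sigma)\le\sqrt m/10$. Gordon's theorem [6, Theorem 9.21] states that for $a>0$, with probability at least $1-e^{-a^2/2}$,

$$\inf_{z\in\Sigma}\sqrt m\,\|Az\|_2\ge\frac m{\sqrt{m+1}}-\ell(\Sigma)-a.$$

With $a=\sqrt m/10$ we get $\|Az\|_2\ge\frac12\|z\|_2$ on $\mathcal C_p(16s)$. This proves the claim about the kernel.

*Stability.* Let $z=x-x^*$, so that $\|Az\|_2\le2\varepsilon$. If $z\in\mathcal C_p(16s)$, then $\|z\|_2\le4\varepsilon$.

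Otherwise, let $I$ index the $s$ largest entries of $\Psi x$. Minimality of $x^*$ gives the cone constraint

$$\|(\Psi z)_{I^c}\|_p^p\le\|(\Psi z)_I\|_p^p+2\|(\Psi x)_{I^c}\|_p^p.$$

By Hölder's inequality,

$$4s^{1-p/2}\|z\|_2^p\le\|\Psi z\|_p^p\le2s^{1-p/2}\|z\|_2^p+2\|\Psi x-(\Psi x)_s\|_p^p.$$

In both cases (1.2) holds with $C_1=4^p$ and $C_2=1$. ∎
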